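# ELECTRIC NETWORK KERNEL BY A BOUNDED NUMBER OF TREES

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper compares the electric network kernel of an arbitrary graph with the kernels of trees. We prove that there are absolute constants $k$ and $C$ such that the resistance distance $D$ of every finite connected network satisfies $D\le T_1+\dots+T_k\le CD$ for some tree metrics $T_1,\dots,T_k$. Thus a sum of $k$ tree kernels reproduces all feature-space distances of the electric network kernel up to a constant factor. As a consequence, the largest Euclidean distortion of a resistance metric on $N$ points has order $\sqrt{\log\log N}$, as for trees. The constants are very large and are not optimized.

**Key words:** *electric network kernel, effective resistance, tree metric, Gromov product, bi-Lipschitz embedding, product of trees*

**Mathematics Subject Classification:** *30L05, 05C12, 31C20, 68T05*

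## 1 Introduction

A kernel on the vertices of a graph determines a distance between data points. Hirai, Murota and Rikitoku [7] proposed the *electric network kernel* for support vector machines, whose squared feature-space distance is the effective resistance. They observed that on a tree this is a tree metric, so that the kernel is described by a dendrogram and is easy to evaluate. For a general graph the kernel is the inverse of a large matrix. It is natural to ask how far the general case is from the tree case.

Several descriptions of resistance metrics are known. They embed isometrically into $\ell_1$, and Kalman and Krauthgamer [8] ask for the trade-off between dimension and accuracy in embeddings of these and related metrics. Spielman and Srivastava [17] approximate the resistances of an $N$-vertex graph by squared Euclidean distances in dimension $O(\log N)$. Alev, Anari, Lau and Oveis Gharan [1] decompose graphs into pieces of small resistance diameter.

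Products of trees have been studied in metric geometry. Lang and Schlichenmaier [9] proved that if $d$ has finite Nagata dimension, then a small power $d^\alpha$ embeds into a finite product of trees. The power cannot be removed in general, even for doubling spaces; see Lee, Naor and Peres [11]. Buyalo, Dranishnikov and Schroeder [3] embed hyperbolic groups quasi-isometrically into such products.

In this paper we show that every finite resistance metric embeds into a product of boundedly many trees with bounded distortion. No power of the metric is taken, and both bounds are independent of the graph and its resistances. The metric may be nearly geodesic at some places and scales and far from geodesic at others. In the first situation we use a variable-scale version of the colored covers of [3]. In the second we show that fine chains are long, which leaves room to add new functions without increasing the Lipschitz constant beyond a fixed bound. The two situations are organized by a stopping-time construction in the spirit of David and Semmes [5].

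Section 2 collects basic facts, and Section 3 states the main theorem and its consequences. Section 4 constructs colorings at a single scale. Section 5 treats the nearly geodesic situation, and Section 6 completes the proof.

## 2 Electric Network Kernels and Tree Kernels

Let $(V,E)$ be a finite connected graph with positive resistances, and let $D(x,y)$ be the resistance between $x$ and $y$. It is a metric, and $B(x,R)$ denotes its closed ball. The electric network kernel with root $z$ is

$$K_z(x,y)=\{D(x,z)+D(y,z)-D(x,y)\}/2 .$$

It is the inverse of the Laplacian grounded at $z$ [7, Proposition 3.2]. Hence, for $y\ne z$, the ratio $K_z(x,y)/K_z(y,y)$ is the probability that the random walk from $x$ visits $y$ before $z$. See [12] for the standard facts on networks used below.

A *tree metric* on $V$ is the path length between the images of points of $V$ in a weighted tree. The tree may have other nodes, and two points may have the same image. The kernel of a rooted tree is a *tree kernel*. A symmetric function $J$ with

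$$J(x,x)\ge J(x,y)\ge\min\{J(x,z),J(z,y)\}\ge0\quad(x,y,z\in V)\tag{2.1}$$

is a tree kernel, with tree metric $J(x,x)+J(y,y)-2J(x,y)$; see [16] and [7, Theorem 4.2].

**Lemma 2.1.** *For all $p,q,w,z\in V$ we have $K_z(p,q)D(w,z)\ge K_z(p,w)K_z(w,q)$.*

*Proof.* The walk from $p$ may reach $q$ before $z$ by way of $w$. Apply the strong Markov property. □

Fix a root $a$ and a *height* $H=D(a,\cdot)-H_0$, where $H_0$ is a constant. The *excess* of a step from $p$ to $u$ is

$$\operatorname{ex}(p,u)=D(p,u)-H(p)+H(u)=2K_u(a,p).$$

It is nonnegative and satisfies the triangle inequality. The next lemma says that two descents with nearby starting points and small excess merge.

**Lemma 2.2.** *If $2D(p,p')\le H(p)-H(u')$, then*

$$D(u,u')\le|H(u)-H(u')|+2\operatorname{ex}(p,u)+4\operatorname{ex}(p',u').$$

*Proof.* We first show, for all $p,u,u'$,

$$D(u,u')\le|H(u)-H(u')|+2\max\{\operatorname{ex}(p,u),\operatorname{ex}(p,u')\}.\tag{2.2}$$

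We may assume that $a,u,u'$ are distinct. Let $\alpha,\alpha'$ be the probabilities that the walk from $p$ first meets $\{a,u,u'\}$ at $u,u'$. By symmetry assume $\alpha\le1/2$. With $K=K_a$ we have $K(p,u)=\alpha K(u,u)+\alpha'K(u',u)$, so

$$\operatorname{ex}(p,u)/2=K(u,u)-K(p,u)\ge(1-\alpha)(K(u,u)-K(u,u')).$$

Since $D(u,u')=2(K(u,u)-K(u,u'))+H(u')-H(u)$, this gives (2.2).

Under the hypothesis, $K_{u'}(p,p')\ge D(p,u')-D(p,p')\ge D(p,u')/2$. Lemma 2.1 with root $u'$ then gives $\operatorname{ex}(p,u')\le2\operatorname{ex}(p',u')$. □

A *chain* is any finite sequence of points of $V$. Its *steps* are the consecutive pairs, and its *length* is the sum of their distances. It is an *$R$-chain* if all steps have length at most $R$.

We say that $F:V\to\mathbf R$ *separates $x$ from $y$ with margin $c$* if every chain from $x$ to $y$ has a point $z$, with a neighbor $z'$ in the chain, such that

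$$F(z)-D(z,z')\le F(x)-c\,(D(x,y)+D(x,z)).\tag{2.3}$$

The following is Gromov's tree construction [6], applied to a general function.

**Lemma 2.3.** *If $F$ is $L$-Lipschitz with $L\ge1$, there is a tree metric $T\le3LD$ such that $T(x,y)\ge cD(x,y)$ whenever $F$ separates $x$ from $y$ with margin $c$.*

*Proof.* Give the step $pq$ the value $\{F(p)+F(q)-3LD(p,q)\}/2$, which is at most $\min\{F(p),F(q)\}-D(p,q)$. For $x\neq y$ let $J(x,y)$ be the maximum, over chains from $x$ to $y$, of the least value of a step. Put $J(x,x)=F(x)$. After adding a constant to $F$, condition (2.1) holds. The one-step chain gives $T\le3LD$. The lower bound follows from $T(x,y)\ge F(x)-J(x,y)$. □

## 3 Main Theorem and Its Consequences

**Theorem 3.1.** *There are absolute constants $k$ and $C$ with the following property. For every finite connected resistive network there are tree metrics $T_1,\dots,T_k$ on $V$ such that*

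$$D(x,y)\le T_1(x,y)+\dots+T_k(x,y)\le C\,D(x,y)\quad(x,y\in V).$$

The proof occupies Sections 4–6.

**Corollary 3.2.** *Let $N=|V|\ge3$.*

1. *There is a kernel $K'$ with $D(x,y)\le K'(x,x)+K'(y,y)-2K'(x,y)\le CD(x,y)$ that is described by $O(N)$ numbers and can be multiplied by a vector in $O(N)$ arithmetic operations.*
2. *For fixed $1<p<\infty$, the metric $D$ embeds into $\ell_p$ with distortion $O((\log\log N)^{\min\{1/2,1/p\}})$. This order is best possible.*
3. *The metric $D$ embeds into $\ell_1^{O(\log N)}$ with distortion $O(1)$.*

*Proof.* Each tree can be reduced to $O(N)$ nodes. For (1), add the $k$ tree kernels. Each is applied to a vector by one pass up its tree and one pass down. For tree metrics, the upper bound in (2) is due to Matoušek [13], and (3) to Lee, de Mesmay and Moharrami [10]. Take the direct sum of $k$ such embeddings. Complete binary trees give the lower bound in (2) [2], [13]. □

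**Remark 3.3.** For $p=2$, the bound in (2) improves the $O(\sqrt{\log N})$ bound that resistance metrics inherit from $\ell_1$ [4].

**Remark 3.4.** The theorem compares distances. It does not assert that the quadratic forms of $K'$ and $K_z$ are comparable. We do not study the cost of finding the trees or the least possible $k$.

## 4 Coloring at a Single Scale

We need a uniform bound on the Nagata dimension. Symbols introduced in its proof are local to this section.

**Proposition 4.1.** *There are absolute constants $n$ and $C_0\ge20$ such that, for every network and every $R>0$, there is a coloring $\chi_R$ of $V$ with $n$ colors in which every monochromatic $20R$-chain has diameter at most $C_0R$.*

### 4.1 A Green Function on a Slab

Attach a new root to one vertex by a resistor of resistance $2$. Let $K$ be the kernel with this root, and put $h(x)=K(x,x)\ge2$. Let $Y\subseteq V$ be a nonempty set on which $h$ varies by at most $1/2$, and restrict $K$ to $Y$. Its inverse $L$ is a Schur complement of the grounded Laplacian, so it is a diagonally dominant symmetric M-matrix. Put $c(u,v)=-L(u,v)$ for $u\ne v$.

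Choose $m\in\mathbf R^Y_{\ge0}$ maximizing $\log\det(L+M)-\sum_xm(x)$, where $M=\operatorname{diag}(m)$. Put $G=(L+M)^{-1}$. Optimality gives $G(x,x)\le1$, with equality when $m(x)>0$. In particular $m\ne0$. Since $G$ is the Green function of a killed walk,

$$0\le G(x,y)\le G(y,y),\qquad G(x,z)\ge G(x,y)G(y,z).\tag{4.1}$$

For a map $F$ from $Y$ to a Hilbert space, define

$$e_F(S)=\sum_{\{u,v\}\subseteq S}c(u,v)|F(u)-F(v)|^2,$$

$$\|F\|^2=\max_y\sum_{\{u,v\}}\min\{G(y,u),G(y,v)\}\,c(u,v)|F(u)-F(v)|^2.$$

Let $\phi$ be a map with Gram matrix $K$, so that $|\phi(x)-\phi(y)|^2=D(x,y)$.

**Lemma 4.2.** *We have $G(x,x)\ge1/2$. The map $b=GM\phi$ satisfies $|b-\phi|\le1$ and $\|b\|^2\le2$.*

*Proof.* Each column of $K-G=KMG$ is the potential of a nonnegative charge on $\operatorname{supp}m$, and therefore attains its maximum there. Since $K-G$ is symmetric and positive semidefinite, its largest entry is a diagonal entry on $\operatorname{supp}m$. Thus $h(x)-G(x,x)\le\max h-1$, which proves the first claim.

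The Gram matrix of $\phi-b=GL\phi$ is $GLG\preceq G$, so $|b-\phi|\le1$. From $(L+M)b=M\phi$ we get

$$\sum_vc(u,v)|b(u)-b(v)|^2\le m(u)\bigl(2\langle b(u),\phi(u)\rangle-|b(u)|^2\bigr)-\bigl((L+M)|b|^2\bigr)(u).$$

The first term on the right is at most $m(u)h(u)$. Multiply by $G(y,u)$ and sum over $u$. Since $Gm\le\mathbf1$, the result is at most $\max h-|b(y)|^2$. Finally,

$$|b(y)|^2\ge2\langle b(y),\phi(y)\rangle-h(y)=h(y)-2G(y,y)\ge h(y)-2.$$

Every edge was counted from both ends, so $2\|b\|^2\le5/2$. □

**Lemma 4.3.** *For $\theta>0$ and $y,z\in Y$,*

$$(G(z,y)-\theta)_+^2\,|F(y)-F(z)|^2\le\min\{2,D(y,z)\}\;e_F(\{u:G(z,u)>\theta\}).$$

*Proof.* We may assume that $F$ is real and $F(z)=0$. Put $g=(G(z,\cdot)-\theta)_+\le1$. Then $((L+M)g)(u)\le0$ whenever $u\ne z$ and $g(u)>0$. Hence

$$\langle gF,(L+M)gF\rangle=\sum_{\{u,v\}}c(u,v)g(u)g(v)(F(u)-F(v))^2+\sum_uF(u)^2g(u)((L+M)g)(u)$$

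is at most $e_F(\{g>0\})$. Apply the Cauchy–Schwarz inequality to $(gF)(y)-(gF)(z)$. The resulting factor $G(y,y)+G(z,z)-2G(y,z)$ is at most $2$, and at most $D(y,z)$ because $G\preceq K$. □

Put $\theta_s=8^{-5^s}$ and $B_s(x)=\{y:G(x,y)\ge\theta_s\}$ for integers $s\ge0$. The next proof uses the iteration of Rubio de Francia [15].

**Lemma 4.4.** *There is a Hilbert-valued map $\Psi$, with $b$ as a direct summand, such that $\|\Psi\|^2\le4$ and*

$$|\Psi(x)-\Psi(y)|^2\ge\theta_{s+1}^2\,e_\Psi(B_s(x))\quad(s\ge0,\ y\notin B_{s+1}(x)).\tag{4.2}$$

*Proof.* Given $F$ and $s$, select disjoint sets $B_s(z)$ greedily, in decreasing order of $e_F(B_s(z))$. For each selected $z$ put

$$\psi_{s,z}=\min\{1,(2G(z,\cdot)/\theta_s^2-1)_+\}.$$

Let $\mathcal TF$ be the map with coordinates $\theta_{s+1}e_F(B_s(z))^{1/2}\psi_{s,z}$, over all $s$ and all selected $z$.

Each $B_s(x)$ meets a selected $B_s(z)$ of at least the same energy. By (4.1), $\psi_{s,z}$ equals $1$ at $x$ and vanishes outside $B_{s+1}(x)$. Thus (4.2) holds with $\mathcal TF$ on the left and $F$ on the right.

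The total energy of $\psi_{s,z}$ is at most $4\theta_s^{-4}$. By (4.1), $G(y,u)\le2\theta_s^{-2}G(y,z)$ on its support, and $G(y,z)\le\theta_s^{-1}G(y,u)$ on $B_s(z)$. Disjointness gives $\|\mathcal TF\|^2\le\sum_s8\theta_s^3\|F\|^2\le\|F\|^2/2$. Now take $\Psi=\bigoplus_{j\ge0}\mathcal T^jb$. The sum converges at each point because $e_F(B_s(z))\le\|F\|^2/\theta_s$. □

### 4.2 Proof of Proposition 4.1

Put $d(x,y)=|\Psi(x)-\Psi(y)|$. In this subsection balls refer to $d$, and *$t$-separated* means at pairwise distance greater than $t$. Let $\beta=300^{1204}$ and $\eta=\theta_1^2/(128\beta)$. Call $x,y\in Y$ *adjacent* if $D(x,y)\le\eta$.

**Step 1.** Every $x$ has numbers $0<\lambda(x)\le\beta^{-1/2}\varrho(x)$, with $\varrho(x)\le1$, such that:

- $d(x,y)\le\lambda(x)$ for every $y$ adjacent to $x$;
- the ball of radius $\varrho(x)$ about $x$ has at most $(\varrho(x)/\lambda(x))^{600}$ points that are $\lambda(x)$-separated.

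To see this, put $e_s=e_\Psi(B_s(x))$. For adjacent $y$ we have $G(x,y)\ge1/2-\eta\ge1/4$, so Lemma 4.3 gives $d(x,y)^2\le64\eta e_0$. If $e_0=0$, take $\varrho\le1$ smaller than all positive distances and $\lambda=\beta^{-1/2}\varrho$. Otherwise put

$$\lambda^2=64\eta e_0,\qquad\varrho_s^2=\theta_{s+1}^2e_s/2\le1,\qquad a_s=\varrho_s^2/\lambda^2.$$

By (4.2), the ball of radius $\varrho_s$ lies in $B_{s+1}(x)$. By Lemma 4.3, its points have pairwise resistance at most $16\theta_{s+1}^{-2}$ in the network with conductances $c$ induced on $B_{s+2}(x)$. Take $\nu$ points of the ball that are $\lambda$-separated, and reduce this network onto them by a Schur complement. Foster's theorem says that conductance times effective resistance, summed over the edges, equals $\nu-1$. The reduction does not increase energy, so $e_{s+2}\ge(\nu-1)\lambda^2\theta_{s+1}^2/16$. Therefore

$$\nu\le1+32\,\theta_{s+1}^{-2}\theta_{s+3}^{-2}a_{s+2}.$$

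Put $\beta_s=\beta^{5^s}\ge1/\theta_s$. Since $a_0=\beta_0$ and $a_s\to0$, some even $s$ has $a_s\ge\beta_s$ and $a_{s+2}<\beta_{s+2}$. Then $\nu\le1+32\beta_s^{285}\le a_s^{300}$, and we take $\varrho=\varrho_s$.

**Step 2.** We now peel off points scale by scale; compare the use of point-dependent radii in [14]. Let $Q=10^{601}$ and $t_j=10^j$. Start with $Y_j=Y$ at an index with $t_j<\min\lambda$. Let $Y_{j+1}$ consist of those $x\in Y_j$ for which either $\lambda(x)>t_j$, or the ball of radius $3t_j$ about $x$ contains $Q$ points of $Y_j$ that are $t_j$-separated.

We claim that $Y_1$ is empty. Otherwise grow a tree from a point of $Y_1$, placed at level $1$. A node $x$ at level $j+1$ is a leaf if $\lambda(x)>t_j$. If it is not a leaf, its children at level $j$ are $Q$ points as above. Descendants of a level-$j$ node lie within $t_j/3$ of it. Hence distinct nodes at level $j$ are $t_j/3$-separated.

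Take a leaf $x$ of the highest level $i$. Let $j$ be least with $t_j\ge3\lambda(x)$, and $j'$ greatest with $t_{j'}\le\varrho(x)$. Then $i\le j<j'\le0$. The ancestor of $x$ at level $j'$ has

$$Q^{j'-j}\ge\bigl(\varrho(x)/(300\lambda(x))\bigr)^{601}>(\varrho(x)/\lambda(x))^{600}$$

descendants at level $j$. They are $\lambda(x)$-separated and lie within $\varrho(x)$ of $x$, contrary to Step 1.

**Step 3.** In $Y_j\setminus Y_{j+1}$ choose a maximal $t_j$-separated set. Color it greedily with $Q$ colors so that points within $3t_j$ differ. Give each remaining point of $Y_j\setminus Y_{j+1}$ the color of a chosen point within $t_j$. A monochromatic sequence in $Y_j\setminus Y_{j+1}$ with $d$-steps at most $t_j$ then has diameter at most $2t_j$.

Consider a monochromatic path of adjacent points whose interior avoids $Y_j$. We claim that it is a single step or has ends within $t_j$. For the induction from $j$ to $j+1$, cut the path at its interior visits to $Y_j\setminus Y_{j+1}$. At these visits $\lambda\le t_j$, so each piece has ends within $t_j$. The ends of the path are thus within $4t_j\le t_{j+1}$.

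Since $Y_1$ is empty, every monochromatic $\eta$-chain in $Y$ has $d$-diameter at most $10$. By Lemma 4.2 its $D$-diameter is at most $144$.

Finally, partition $V$ into the slabs $\{i/2\le h<(i+1)/2\}$, and use disjoint sets of colors for even and odd $i$. Since $h$ is $1$-Lipschitz, a monochromatic $\eta$-chain stays in one slab. Scaling the resistances gives the proposition. □

## 5 Separation along Descending Chains

### 5.1 Rays and Roughness

Let $A$ be a sufficiently large power of $4$, depending only on $n$ and $C_0$, and put

$$W=100C_0,\qquad M=A^{30},\qquad\varepsilon=A^{-50}.$$

In this section, constants in $O(\cdot)$ depend only on $n$ and $C_0$, and not on $A$.

Fix a root $a$ and a height $H=D(a,\cdot)-H_0$ with $H_0\ge0$. The set $\{H\le0\}$ is the *base*. The *roughness* of a chain $p_0,\dots,p_l$ is

$$\max_{0\le j<l}\Bigl\{\sum_{i\le j}D(p_i,p_{i+1})-(1+\varepsilon)(H(p_0)-H(p_j))\Bigr\}.\tag{5.1}$$

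Let $\rho(p)$ be the least roughness of a chain from $p$ to the base, with $\rho=0$ on the base. Prefixing a step shows that $\rho$ is $3$-Lipschitz.

Keeping only the successive record lows of $H$ does not increase (5.1). Thus each $p$ outside the base has a strictly descending optimal chain. Call its second point the *parent* of $p$. Iterating the parent map gives the *ray* of $p$.

By (5.1), the step from $p$ to its parent $q$ has length at most $\rho(p)$, and $\rho(q)+\operatorname{ex}(p,q)\le\rho(p)+\varepsilon(H(p)-H(q))$. Summing, we obtain for every $q$ on the ray of $p$

$$\rho(q)+(\text{total excess of the steps from }p\text{ to }q)\le\rho(p)+\varepsilon(H(p)-H(q)).\tag{5.2}$$

For $0<s\le H(p)$, let $\pi_s(p)$ be the last point of the ray with height at least $s$. Its height is less than $s+\rho(\pi_s(p))$.

The aim of this section is the following.

**Proposition 5.1.** *There are absolute constants $k_0$ and $0<c_0\le1/2$ with the following property. For every $a$ and $H_0\ge0$ there are $k_0$ functions, each $1$-Lipschitz, such that if*

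$$0<t=D(x,y)\le H(x),\qquad\rho(x)\le c_0t,$$

*then one of them separates $x$ from $y$ with margin $c_0$.*

We first show that a ray of steady roughness has no much smoother neighbor.

**Lemma 5.2.** *Let $w$ lie on the ray of $w'$, with $H(w)>0$, and put $\ell=H(w')-H(w)$. Suppose that $\rho\in[\mu/2,\tau]$ on the ray from $w'$ to $w$, where $0<\mu\le\tau$ and $A\tau^2/\mu\le\ell\le\mu/(A\varepsilon)$. Then $\rho(q)\ge4\mu/A$ for all $q\in B(w',\ell/10)$.*

*Proof.* Suppose $\rho(q)<4\mu/A$. By (5.2), the roughness and total excess on the ray of $q$, down to height $H(w)$, are $O(\mu/A)$. The total excess from $w'$ to $w$ is at most $2\tau$.

For a point $u$ in the lower half of the latter ray, put $u'=\pi_{H(u)}(q)$. Lemma 2.2, with starting points $w',q$, gives $D(u,u')=O(\tau)$. Divide the lower half into $\lceil\sqrt A\,\tau/\mu\rceil$ equal height intervals. Each has length at least $\sqrt A\,\tau/4$, and in one of them the total excess is $O(\mu/\sqrt A)$.

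Let $p,u$ be the first and last ray points in that interval. Lemma 2.2, with starting points $p,\pi_{H(p)}(q)$, now gives $D(u,u')=O(\mu/\sqrt A)$. Since $\rho$ is $3$-Lipschitz, $\rho(u)=O(\mu/\sqrt A)$, a contradiction. □

### 5.2 The Functions and Their Growth

Let $R$ be a power of $2$. A point $u$ is an *$R$-center* if:

- $\rho(u)\le R/M$;
- $\rho\ge R/(AM)$ on $B(u,3R)$;
- $H(u)\in[s,s+R]$ for some multiple $s$ of $WR$.

Divide the powers of $2$ into classes, two being equivalent if their ratio is an integer power of $A^{10}$. For a class and a color $i$, let $Z$ be the union of the balls $B(u,3R)$, over all $R$ in the class and all $R$-centers $u$ with $\chi_R(u)=i$.

We allow two kinds of moves. A move from $p$ to its parent $q$ costs $H(p)-H(q)$ if $p\in Z$, and nothing otherwise. A *hop* from any $p$ to any $q$ costs $AD(p,q)$. Let $f(p)$ be the least cost of reaching the base. Then $f$ is $A$-Lipschitz, and

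$$f(p)\le f(q)+H(p)-H(q)\quad(q\text{ on the ray of }p).\tag{5.3}$$

In particular $f\le2H+\rho$ outside the base. There are $\nu=10n\log_2A$ such functions $f$.

**Lemma 5.3.** *Suppose $0<t\le H(x)$ and $\rho(x)\le\varepsilon t$. Then there are a point $m$ on the ray of $x$, with $H(x)-H(m)\le t/10$, and one of the functions $f$ such that $f(x)-f(m)\ge2t/A$.*

*Proof.* Put $\Gamma=\sum f+10M\rho$, summing over the $\nu$ functions. Let $p$ be a point with $\mu=\rho(p)>0$ and $\ell_0=20WM\mu\le H(p)/2$. We claim that its ray has a point $m$ with

$$0<H(p)-H(m)\le\ell_0,\qquad\Gamma(p)-\Gamma(m)\ge M\mu/2.\tag{5.4}$$

For each $f$ fix a cheapest path from $p$. The *depth* of $q$ is $H(p)-H(q)$. Let $\lambda(\ell)$ be the total length of the hops on all $\nu$ paths, each followed until it first reaches depth at least $\ell$.

Suppose that $\ell_0\le\ell\le H(p)/2$ and

$$\lambda(\ell)\le\xi:=12\nu\ell/A.\tag{5.5}$$

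Inequality (5.2) holds along each path if six times the hop length is added to its right side. Also $\mu+\varepsilon\ell\le\ell/A^2$. Hence, up to depth $\ell$, the roughness, the step lengths and the combined excess of the paths are $O(\xi)$. By (2.2), every path point $q$ of nonnegative depth in this range is within $O(\xi)$ of $\pi_{H(q)}(p)$.

Divide $[\ell/2,\ell]$ into $\sqrt A$ equal intervals, and cut each path where it first reaches the depths at their ends. For one interval the combined excess is $O(\xi/\sqrt A)$. Let $q$ be the lower end of the corresponding piece of a path, and put $u=\pi_{H(q)}(p)$. The length $\ell/(2\sqrt A)$ of the interval is much larger than $\xi$. Lemma 2.2, applied to this piece and the ray beside it, gives $D(q,u)=O(\xi/\sqrt A)$. Therefore

$$f(p)=f(u)+(\text{cost of the path from }p\text{ to }q)+O(\nu\ell/\sqrt A).\tag{5.6}$$

By (5.3) this cost is at most $3\ell$. Thus $\lambda(\ell/2)\le3\nu\ell/A$, so (5.5) also holds for $\ell/2$. It holds initially for the value $\ell=2^j\ell_0$ in $(H(p)/4,H(p)/2]$, since $f(p)\le3H(p)$. Consequently it holds for $\ell=\ell_0$.

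Take $\ell=\ell_0$. Let $d$ be the larger endpoint of the selected interval, and put $m=\pi_{H(p)-d}(p)$. By (5.3), $f(m)\le f(u)+O(\xi)$. Summing (5.6), and using $\nu=O(\log A)$, gives

$$\sum f(p)-\sum f(m)\ge(\text{combined cost down to depth }\ell/2)-M\mu/4.\tag{5.7}$$

If a ray point of depth at most $\ell/2$ has roughness less than $\mu/2$, then $\rho(m)\le0.6\mu$, and (5.4) follows.

Otherwise choose a power $R$ of $2$ in $[2M\mu,4M\mu)$, and a multiple $s$ of $WR$ with $WM\mu\le H(p)-s\le5WM\mu$. Put $v=\pi_s(p)$. Lemma 5.2, applied with $\tau=2\mu$ to the ray from $v$ to depth $\ell/2$, shows that $v$ is an $R$-center. So $B(v,3R)\subseteq Z$ for one of the functions. Since $\xi=O(\nu R/A)$, its path has steps shorter than $R/10$ and stays in $B(v,3R)$ at heights within $R$ of $H(v)$. The path therefore pays at least $R$. Together with (5.7) and $\rho(m)\le\mu+\varepsilon\ell$, this proves (5.4).

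Now apply (5.4) repeatedly from $x$ until the total descent is at least $t/20$. The roughness stays at most $2\varepsilon t$, so each application is allowed and descends at most $t/20$. The final point $m$ satisfies

$$\sum f(x)-\sum f(m)\ge t/(800W)-10M\varepsilon t.$$

One of the $\nu$ terms is at least $2t/A$. □

### 5.3 Low Points on a Chain

For a point $z$ of a chain, let $\kappa(z)$ be $\rho(z)$ plus the length of the longest step at $z$.

**Lemma 5.4.** *Let $0<t=D(x,y)\le H(x)$ and $H(y)\le H(x)+t/10$. Let $m$ lie on the ray of $x$, with $H(x)-H(m)\le t/10$. For any of the functions $f$, put*

$$\varphi=f-H/A+D(x,\cdot)/(2A).$$

*Then every chain from $x$ to $y$ has a point $z$ with $\varphi(z)\le\varphi(m)+A^{81}\kappa(z)$.*

*Proof.* Let $S$ consist of all points of height at least $H(m)$ on the rays of the chain points. Let $w$ minimize $\varphi-M\rho$ on $S$, and put $\mu=\rho(w)>0$. Since $m\in S$ and $\varphi$ is $2A$-Lipschitz,

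$$\varphi(w)\le\varphi(m)+M\mu,\qquad\rho(p)\le\mu+(2A/M)D(p,w)\quad(p\in S).\tag{5.8}$$

If a chain point $z$ has $D(z,w)\le\kappa(z)/\varepsilon$, then $\mu\le4\kappa(z)/\varepsilon$, and (5.8) proves the lemma. We therefore assume

$$\kappa(z)<\varepsilon D(z,w)\quad\text{for all chain points }z,\tag{5.9}$$

and contradict the choice of $w$.

Let $R$ be the least member of the class of $f$ with $R\ge M\mu/A$, and let $i$ be the color of $f$. Put $L=A^3R$ and $\tau=A^5R/M$. Then

$$\mu\le\tau\le A^{14}\mu,\qquad\tau=A^{-25}R,\qquad\varepsilon L\le A^{-8}\mu.$$

We record three facts.

**(a)** *Let $z$ be a chain point, $H(w)\le s\le H(z)$, and $D(\pi_s(z),w)\le L$. Then $D(\pi_{s+\ell}(z),w)\le3(L+\ell)$ for $0\le\ell\le H(z)-s$. Every point of $S$ within $4(L+\ell)$ of $w$ has roughness at most $\tau/2+8A\ell/M$, which is at most $\tau$ if $\ell\le L$.*

Indeed, (5.2) gives $D(p,w)\le L+2\ell+3\rho(p)$ for $p=\pi_{s+\ell}(z)$. Both assertions now follow from (5.8).

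**(b)** *If in addition $\rho(\pi_s(z))\ge\mu/A$, then $\ell=H(z)-s\ge L$ and $\kappa(z)\le6\varepsilon\ell$. Each neighbor $z'$ of $z$ satisfies $H(z')\ge s$ and $D(\pi_s(z),\pi_s(z'))\le R$.*

By (5.2), (5.9) and (a), we have $\mu/A\le4\varepsilon(L+\ell)$. This proves the first two assertions, and $H(z')\ge s$. Now follow the two rays through the heights $s+\ell'$, for $\ell'=\ell/2,\ell/4,\dots$, while $\ell'\ge R$. Inductively, their points at the preceding height are within $\ell'/5$, and have roughness $O(\tau+\ell'/A)$ by (a). Lemma 2.2 puts their points at height $s+\ell'$ within $O(\tau+\ell'/A)\le\ell'/10$. A last application, down to height $s$, proves (b).

Let $z_1$ be a chain point whose ray contains $w$. By (b), $H(z_1)\ge H(w)+L$. Put $w'=\pi_{H(w)+R}(z_1)$. By (5.2) and (a), the ray from $w'$ to $w$ satisfies the hypotheses of Lemma 5.2.

**(c)** *If $\operatorname{ex}(p,w')\le R/A$ and $WR\le H(p)-H(w')\le L/2$, then $\rho\ge\mu/A$ on $B(p,WR/3)$.*

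Suppose a point $q$ of this ball has $\rho(q)<\mu/A$. Then $q'=\pi_{H(w')}(q)$ has $\rho(q')+\operatorname{ex}(q,q')<2\mu/A$. Lemma 2.2, with starting points $q,p$, gives $D(q',w')\le R/10$. This contradicts Lemma 5.2.

We now climb from $w$ while avoiding $Z$. Let $s_1<s_2<\cdots$ be consecutive odd multiples of $WR/2$, with $2WR\le s_1-H(w)<3WR$. For $j\le A^2+1$ we construct chain points $z_j$ such that $p_j=\pi_{s_j}(z_j)$ satisfies

$$\operatorname{ex}(p_j,w')=O(j\tau),\qquad f(p_j)\le f(w)+4WR+O(jA\tau).\tag{5.10}$$

For $j=1$ this follows from (a), (5.2) and (5.3). Suppose $z_j$ is given. By (c) and (b), $H(z_j)\ge s_j+L$. Put $s=s_j+WR/2$ and $u_0=\pi_s(z_j)$. Then (c) applies to $u_0$, so (b) applies to every chain point $z$ with $\pi_s(z)\in B(u_0,2C_0R)$.

We claim that one such projection is farther than $8R$ from every point of $\chi_R$-color $i$. Suppose not, and follow the chain from $z_j$ in both directions. Consecutive projections are within $R$, so nearby points of color $i$ form a $17R$-chain. By induction and Proposition 4.1, all projections exist and stay within $(C_0+17)R\le2C_0R$ of $u_0$. This includes those of $x$ and $y$. By (b) and the hypotheses,

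$$L\le H(x)-s\le t/10,\qquad H(y)-s\le t/5.$$

Now (b) and (5.2) give $t\le(1+7\varepsilon)\,3t/10+4C_0R<t$, a contradiction.

Choose $z_{j+1}$ as in the claim, and put $u_1=\pi_s(z_{j+1})$. Lemma 2.2, with starting points $u_0,u_1$, gives

$$D(p_j,\pi_{s_j}(z_{j+1}))=O(\tau).\tag{5.11}$$

Let $p$ be any point on the ray from $p_{j+1}$ to $\pi_{s_j}(z_{j+1})$. Then $\rho(p)\le2\tau$ and $\operatorname{ex}(p,w')\le\operatorname{ex}(p_j,w')+O(\tau)$, so (c) applies to $p$. We show that $p\notin Z$. Otherwise $p\in B(v,3R')$ for an $R'$-center $v$ of color $i$, with $R'$ in the class of $R$.

- If $R'>R$, then $\rho(p)\ge A^9R/M>2\tau$, which is false.
- If $R'<R$, then $\rho(v)\le R'/M<\mu/A$, contrary to (c).
- If $R'=R$, then $H(v)\in[s,s+R]$, and hence $|H(p)-s|\le4R$. Thus $D(v,u_1)\le7R+O(\tau)\le8R$, contrary to the choice of $u_1$.

This part of the ray therefore costs nothing. By (5.11), $f(p_{j+1})\le f(p_j)+O(A\tau)$, which completes the induction.

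The last point $p=p_{A^2+1}$ lies in $S$. It has $\Delta=H(p)-H(w)\ge A^2WR$ and $D(p,w)\le\Delta+R$. By (5.10),

$$\varphi(p)-\varphi(w)\le5WR-\frac\Delta A+\frac{\Delta+R}{2A}<-AR\le-M\mu.$$

This contradicts the choice of $w$. □

*Proof of Proposition 5.1.* If $H(y)>H(x)+t/10$, use the function $-H$ and the point $z=y$. Otherwise assume $\rho(x)\le A^{-83}t$, and take $f,m$ from Lemma 5.3. Put $F=f-H/A-A^{81}\rho$. Since $D(x,m)\le t/5$, we have $\varphi(m)\le F(x)-t/A$. By Lemma 5.4, every chain from $x$ to $y$ has a step $zz'$ with

$$F(z)-A^{81}D(z,z')\le F(x)-t/A-D(x,z)/(2A).$$

The $\nu$ functions $F/(4A^{81})$, together with $-H$, are as required. □

## 6 Proof of Theorem 3.1

### 6.1 Generations

The constants $A,\varepsilon,c_0$ are now fixed. Put $b=1/(50n)$. Choose $\beta>0$ sufficiently small in terms of these constants, and then $\delta>0$ sufficiently small in terms of $\beta$. Put $\theta=1/(1+\beta)$ and $\Lambda=8/\beta$.

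For a power $R$ of $2$, an *$R$-cluster* is a maximal set connected by monochromatic $20R$-chains for $\chi_R$. It has diameter at most $C_0R$, and distinct $R$-clusters of one color are more than $20R$ apart. Choose a root $a_U$ in each cluster $U$.

We define positive $\delta$-Lipschitz functions $r_0,r_1,\dots$ on $V$. Let $r_0$ be a positive constant at least $10\operatorname{diam}(V)/b$. Given $r_g$, call an $R$-cluster $U$ *near* $q$ if

$$r_g(q)/4\le R\le2r_g(q),\qquad D(q,U)\le R.$$

For such $U$, consider the least roughness, with respect to $a_U$, of a chain from $q$ along which $D(a_U,\cdot)$ falls by at least $br_g(q)$. It is $+\infty$ if no such chain exists. Let $\sigma_g(q)>0$ be its maximum over the clusters near $q$, and put

$$r_{g+1}(p)=\delta\min\Bigl\{r_g(p),\ \min_q\bigl(\sigma_g(q)+D(p,q)\bigr)\Bigr\}.\tag{6.1}$$

For $p\ne q$, let $\gamma(p,q)$ be the largest $g$ with $D(p,q)\le4\max\{r_g(p),r_g(q)\}$. The *$g$-cost* of the step $pq$ is $\theta^{(\gamma(p,q)-g)_+}D(p,q)$. Let $d_g(p,q)$ be the least $g$-cost of a chain from $p$ to $q$.

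Thus steps of later generations receive a geometric discount. The next lemma says that the discount creates no substantial shortcut. It is related to Laakso's criterion for snowflake metrics; see [18].

**Lemma 6.1.** *For all $g,p,q$ we have $D(p,q)\le\Lambda d_g(p,q)+2r_g(q)$.*

*Proof.* A *$g$-block* is a chain that starts at some $p$ and ends when it first reaches distance at least $r_g(p)$ from $p$. Its *span* is the distance between its ends. It is *regular* if its span is at most $2r_g(p)$.

All steps of a regular $g$-block have $\gamma\ge g$. The last step of an irregular one has $\gamma\le g$, and its length is at least half the span. Every chain ending at $q$ splits into $g$-blocks and a remainder whose ends are within $2r_g(q)$. It therefore suffices to prove that

$$\text{the span of a regular }g\text{-block is at most }\Lambda\text{ times its }g\text{-cost.}\tag{6.2}$$

For large $g$ there are no regular blocks. We use downward induction.

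Suppose a regular $g$-block from $p$ to $p'$ violates (6.2), and put $r=r_g(p)$. Split it into $(g+1)$-blocks and a remainder. Their endpoints form a chain $\mathcal C$. Call a step of $\mathcal C$ *regular* if it comes from a regular block, and *exceptional* otherwise.

By induction, a regular $(g+1)$-block has $g$-cost at least $\theta/\Lambda$ times its span. An irregular one has $g$-cost at least $\theta/2$ times its span. Hence

$$\operatorname{length}(\mathcal C)\le D(p,p')+3\beta r,\tag{6.3}$$

and the exceptional steps have total length at most $2\beta r$. A regular step starting at $u$ has length at most $2r_{g+1}(u)\le3\delta r$.

At most $4n$ clusters are near points of $\mathcal C$: there are at most four scales, and at most one cluster for each scale and color. Let $a$ be the root of one of them. By (6.3) and Lemma 2.1, every $z\in\mathcal C$ satisfies

$$\min\{K_z(a,p),K_z(a,p')\}\le\xi,\qquad\text{where }\xi=O(\sqrt\beta\,r).$$

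Let $z_a$ be the first point $z$ with $K_z(a,p')\le\xi$. Using its predecessor, if there is one, we also get $K_{z_a}(a,p)=O(\sqrt\beta\,r)$. Orient all steps towards $z_a$. By (6.3), their total excess with respect to $a$ is $O(\sqrt\beta\,r)$.

Parametrize $\mathcal C$ by length. On each step spread uniformly a mass equal to the sum of these excesses over all the roots, plus the length of the step if it is exceptional. The total mass is $O(\sqrt\beta\,r)$. The positions within length $3br$ of some $z_a$ have measure less than $r/2$. For small $\beta$, the Hardy–Littlewood maximal inequality therefore gives a position, interior to a step and farther than $3br$ from every $z_a$, such that every interval containing it has mass at most $\varepsilon/100$ times its length.

This step is regular. Let $q$ be its starting point, and put $d=2r_{g+1}(q)$. Follow $\mathcal C$ from $q$ to any $z_a$. After length $\ell$, the accumulated excess is at most $\varepsilon(\ell+d)/100$. The next step has length at most $2d+\varepsilon\ell/2$. For an exceptional step this follows from the mass bound, and for a regular step from the Lipschitz bound on $r_{g+1}$.

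By (5.1), this chain has roughness at most $3d$. It descends by at least $br_g(q)$. Thus $\sigma_g(q)\le6r_{g+1}(q)$, whereas (6.1) gives $r_{g+1}(q)\le\delta\sigma_g(q)$. This is a contradiction. □

### 6.2 Functions of One Generation

**Lemma 6.2.** *There are absolute constants $k_1$ and $c>0$, and $1$-Lipschitz functions $F_{g,i}$ $(g\ge0,\ 1\le i\le k_1)$ with $0\le F_{g,i}\le2r_g$, such that the following holds. For all $x\ne y$ there are $g,i$ for which $r_{g+1}(x)\le D(x,y)/c$ and $F_{g,i}$ separates $x$ from $y$ with margin $c$. The point $z$ in (2.3) can be taken within $(C_0+1)r_g(x)$ of $x$.*

*Proof.* For an $R$-cluster $U$ and a $1$-Lipschitz function $F$, define

$$F^U=\max\Bigl\{0,\ \min\Bigl\{\frac{F-F(a_U)+(C_0+2)R}{2C_0+2},\ R-D(\cdot,U)\Bigr\}\Bigr\}.$$

It is $1$-Lipschitz, at most $R$, and zero outside $U^+=\{D(\cdot,U)<R\}$. On $U^+$ the fraction is at least $R/(2C_0+2)$, and on $U$ it equals $F^U$.

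Consider a chain starting at $x\in U$. If it stays in $U^+$, an inequality (2.3) for $F$ gives one for $F^U$, with the margin divided by $2C_0+2$. If it first leaves $U^+$ by the step $zz'$, then

$$F^U(z)-D(z,z')\le0\le F^U(x)-R/(2C_0+2).\tag{6.4}$$

In both cases $z\in U^+$.

In generation $g$ we use two types of clusters.

1. Clusters $U$ containing a point $x$ with $R\in[r_g(x)/2,r_g(x))$. For these we take $F^U$ for all functions $F$ of Proposition 5.1, with root $a_U$ and with $H_0$ any multiple of $bR/2$ in $[0,(C_0+1)R]$.
2. Clusters $U$ containing a point $x$ with $R\in[b'r_g(x)/2,b'r_g(x))$, where $b'=b/(20C_0)$. For these we take $F^U$ with $F=0$.

Each cluster has a bounded list of functions. The function $r_g$ is nearly constant on $U^+$. Hence clusters of the same type, color and parity of $\log_2R$ have disjoint sets $U^+$. Within each such family, take the maximum of the functions in the same position of their lists. These maxima are the $F_{g,i}$.

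Let $t=D(x,y)>0$, and let $g$ be the largest index with $t\le br_g(x)/10$. Then $r_{g+1}(x)<10t/b$.

Suppose first that $r_{g+1}(x)>c_0\delta t/3$. Use generation $g+1$ and the cluster $U\ni x$ of type 2 at the scale determined by $x$. Then $y\notin U^+$, and $t/R$ is bounded by an absolute constant. So (6.4) gives the assertion.

Otherwise, (6.1) gives a point $q$ with $\sigma_g(q)+D(x,q)\le c_0t/3$. Use generation $g$ and the cluster $U\ni x$ of type 1 at the scale determined by $x$. It is near $q$. So there is a chain from $q$, of roughness at most $\sigma_g(q)$, that descends by at least $br_g(q)\ge0.9bR$. Choose an admissible $H_0$ with $bR/4\le H(q)<3bR/4$. The chain then reaches the base, and

$$\rho(x)\le\sigma_g(q)+3D(x,q)\le c_0t.$$

Also $H(x)\ge t$, because $t\le bR/5$. Proposition 5.1 and (6.4) give the assertion. □

### 6.3 Summation over Generations

Fix an integer $j$ with $10\delta^{j-1}\le c^2/4$, where we may assume $c\le1$. Define

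$$\widetilde F_{g,i}(p)=\min_q\{F_{g,i}(q)+2r_{g+j}(q)+\Lambda d_{g+j}(p,q)\}.$$

By Lemma 6.1 and the definition of $d_{g+j}$,

$$F_{g,i}\le\widetilde F_{g,i}\le F_{g,i}+2r_{g+j}\le4r_g,\tag{6.5}$$

$$|\widetilde F_{g,i}(p)-\widetilde F_{g,i}(q)|\le\Lambda\theta^{(\gamma(p,q)-g-j)_+}D(p,q).\tag{6.6}$$

Fix an integer $P>j$ with $\Lambda\theta^{P-1-j}/(1-\theta)\le c/4$. For $0\le e<P$ and $1\le i\le k_1$, put

$$G_{e,i}=\sum_{g\equiv e\ (\mathrm{mod}\ P)}\widetilde F_{g,i}.$$

For a pair $p\ne q$, use (6.6) on the terms with $g\le\gamma(p,q)$ and (6.5) on the others. Since $r_{g+1}\le\delta r_g$, the Lipschitz constant of $G_{e,i}$ is at most the absolute constant

$$L_*=\Lambda\bigl(j+(1-\theta)^{-1}\bigr)+2.$$

Let $t=D(x,y)>0$. Take $g,i$ from Lemma 6.2, and put $G=G_{e,i}$ with $e\equiv g\pmod P$. Given a chain from $x$ to $y$, let $z$ be the point supplied by that lemma.

If $g\ge1$, then $D(x,z)\le(C_0+1)r_g(x)\le r_{g-1}(x)$. By (6.6), the earlier generations contribute at most $cD(x,z)/4$ to $G(z)-G(x)$. By (6.5), the later generations and the replacement of $F_{g,i}$ by $\widetilde F_{g,i}$ contribute at most

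$$10\delta^{j-1}r_{g+1}(z)\le\frac{c^2}4\Bigl(\frac tc+D(x,z)\Bigr).$$

Consequently,

$$G(z)-G(x)\le F_{g,i}(z)-F_{g,i}(x)+\frac c2\,(t+D(x,z)),$$

and $G$ separates $x$ from $y$ with margin $c/2$.

Apply Lemma 2.3 to the $k=Pk_1$ functions $G_{e,i}$. Each resulting tree metric is at most $3L_*D$, and for each pair at least one of them is at least $cD/2$. Multiplying them by $2/c$ proves Theorem 3.1, with $C=6kL_*/c$. □
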